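# Graph learning from signals missing not at random: From identifiability to sample complexity under unknown local mechanisms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graph learning; Incomplete data; Missing not at random; Identifiability; Sample complexity

## Abstract

Methods for learning graphs from incomplete signals usually assume that values are missing at random. We study Gaussian graph signals in which the chance of losing an entry is an unknown function of that entry and of an unknown set of other entries, which may be missing too. The losses are independent given the signal, and they couple each node to at most $r$ others. First, for nonsingular models in which complete signals have positive probability, we prove that the precision matrix is identifiable under all such mechanisms if and only if the minimum degree of its graph exceeds $2r$. Then, at the same threshold, we learn a graph on $d$ nodes from $O(\log d)$ signals in polynomial time. This requires fixed $r$, bounded degrees and parameters, edge weights bounded away from zero, and mechanisms that are smooth and positive near one known point. Finally, we show that an uncertainty principle governs the cost of high accuracy. If the precision matrix spreads every sparse vector stably over more than $(2r+1)^2$ nodes, the error decays polynomially in the sample size, with an exponent that tends to $1/2$ as the smoothness grows. If some nonzero vector and its image fit within $r+1$ nodes, the worst-case error of every method decays at best polylogarithmically.

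## 1. Introduction

Graph learning (GL) infers a network from signals recorded at its nodes, commonly by assuming that the signals are smooth on the network [2]. When entries are lost, the graph and the signals can be estimated together [3,4]. Zhang and Wang [1] brought the theory of missing mechanisms [5] into this problem. Their batch and online expectation maximization algorithms assume that data are missing completely at random (MCAR) or missing at random (MAR). Their experiments show a loss of accuracy when data are missing not at random (MNAR), and they leave open when the parameters and the missing signals can be identified.

The MNAR case is natural on a network. A sensor may saturate because of its own reading, or lose its link because of the load at another node. Missingness that depends on neighboring nodes also appears in recent taxonomies for graph data [6]. In such situations the analyst knows neither the failure probabilities nor the nodes on which they depend.

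Existing theory asks for more knowledge. Bhattacharyya et al. [7] learn Gaussians efficiently from censored data when the mechanism is known. Graphical identification results and the methods built on them [8,9] exclude, among other structures, entries that affect their own missingness. Shadow-variable methods [10,11] allow this effect, but need a variable that is known not to affect the missingness. The closest result is that of Li et al. [12]. They prove identifiability under a completeness condition when the missingness of an entry depends on no value other than its own, and they also treat specified blocks. Their data need not be Gaussian and their indicators may interact, while their estimators use parametric working models in fixed dimension. At the other extreme, unrestricted MNAR contamination [13] can make even mean estimation require exponentially many samples [14].

We ask which graphs can be learned when the mechanism is only known to be local. The sets of nodes that control the losses are unknown, may overlap, and need not follow the graph. Our contributions are as follows.

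- **An exact identifiability threshold.** Consider nonsingular Gaussian signals with conditionally independent losses and a positive probability of a complete signal. Minimum degree $2r+1$ is necessary and sufficient for identifiability, without any smoothness (Theorem 1).
- **Logarithmically many signals at that threshold.** Under the bounds and local smoothness in Assumption 3, and with $2r+1$ edges of non-negligible weight at each node, $\exp(C\varepsilon^{-9})\log d$ signals give entrywise accuracy $\varepsilon$ (Theorem 2).
- **Polynomial rates.** Under Assumption 3 and an uncertainty principle for the graph, a closed-form identity removes the mechanism without estimating it. The rate approaches the parametric rate as the smoothness grows (Theorem 3). Both upper bounds extend to the singular Laplacian model of [1], with an extra term that vanishes as $d$ grows (Corollary 1).
- **An obstruction.** If the uncertainty principle fails on $r+1$ nodes, accuracy $\varepsilon$ can require $\exp(\varepsilon^{-c})$ signals, even when the graph is identifiable (Theorem 4).

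Several ingredients have precedents. The Laplace transform step in Theorem 1 is the completeness argument of [10–12]. The count $2r+1$ parallels the majority rule for invalid instruments [15]. Reading moments from derivatives of a log-density is the idea of Tweedie's formula [16], and exhaustive search over small neighborhoods follows [17].

Section 2 gives the signal model. Section 3 treats identifiability, and Section 4 treats finite samples. Section 5 concludes.

**Notations:** Subscripts select entries, subvectors and submatrices. The vectors $e_i$ form the standard basis, $\dagger$ is the pseudo-inverse, and $\|\cdot\|_{\max}$ is the largest absolute entry. The support of $u$ is $\operatorname{supp}u$, and the complement of a node set $S$ is $S^c$.

## 2. GSP background

Let $L$ be the Laplacian of a weighted graph on $\mathcal V=\{1,\dots,d\}$. In graph signal processing (GSP), a signal is often modeled as a mean $\mu$ plus white Gaussian noise passed through a filter $g(L)$. The low-pass filter $(L+tI)^{-1/2}$ with $t>0$ gives the precision matrix $\Theta=L+tI$, a generalized Laplacian [19]. Its off-diagonal entries are the negated edge weights.

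We allow any positive definite $\Theta$, and join $i$ and $j$ when $\Theta_{ij}\ne0$. Let $N(i)$ be the set of neighbors of $i$. With $\Sigma=\Theta^{-1}$ and $b=\Theta\mu$, the signal density is
$$\phi(x)\propto\exp\big(-\tfrac12x^\top\Theta x+b^\top x\big).$$

The **spread** of $\Theta$ is
$$\sigma(\Theta)=\min_{u\ne0}\,\big|\operatorname{supp}u\cup\operatorname{supp}\Theta u\big|. \tag{1}$$
It is analogous to the spark of a dictionary [18]. A large spread is an uncertainty principle: a signal and its image under $\Theta$ cannot both be localized. Taking $u=e_i$ shows that the spread is at most the minimum degree plus one. It can be much smaller. For the unweighted complete graph, $e_1-e_2$ is an eigenvector, so $\sigma(L+I)=2$.

## 3. Identifiability of graphs from incomplete data

### 3.1. Model formulation

Let $m\in\{0,1\}^d$ be the mask of a signal $x$. We observe $m$ and the entries $x_l$ with $m_l=1$.

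**Assumption 1.** The signal follows $\mathcal N(\mu,\Theta^{-1})$ with $\Theta$ positive definite.

**Assumption 2.** Given $x$, the indicators $m_1,\dots,m_d$ are independent, and
$$\Pr(m_l=1\mid x)=\pi_l(x_{A_l}),\qquad l\in A_l\subseteq\mathcal V .$$
The measurable functions $\pi_l$ and the sets $A_l$ are unknown. Two distinct nodes are *partners* if some $A_l$ contains both. The set $P(i)$ of partners of each node $i$ has at most $r$ elements.

We call such a mechanism **$r$-local**, and say that $\pi_l$ *reads* the nodes in $A_l$. We will repeatedly use that
$$i\in A_l\quad\Longrightarrow\quad l\in A_l\subseteq\{i\}\cup P(i). \tag{2}$$

The three mechanisms simulated in [1] are included. Independent MCAR losses and the MNAR threshold rule have $r=0$, and the MAR rule has $r=1$. A ring in which the loss of $x_l$ depends arbitrarily on $(x_l,x_{l+1})$ has $r=2$.

For $S\subseteq\mathcal V$, define
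$$G_S(x_S)=\int\phi(x)\prod_{l\in S}\pi_l(x)\,dx_{S^c}. \tag{3}$$
This is the density of $x_S$ on the event that all of $S$ is observed. The law of the observations determines every $G_S$. By inclusion–exclusion, the converse also holds.

### 3.2. Identifiability analysis

**Theorem 1.** *(a) Let $(\mu,\Theta,\pi)$ and $(\mu',\Theta',\pi')$ satisfy Assumptions 1–2 and give the same law of observations. Suppose that complete signals have positive probability and that the graph of $\Theta$ has minimum degree at least $2r+1$. Then $\mu'=\mu$ and $\Theta'=\Theta$. Moreover, $\pi'_l=\pi_l$ almost everywhere on $\{G_{\mathcal V}>0\}$. In particular, if all $\pi_l$ are positive, the conditional law of the missing entries given the observations is identified.*

*(b) If the graph of a positive definite $\Theta$ has a node of degree at most $2r$, then for every $\mu$ there are a positive definite $\Theta'\ne\Theta$ and smooth, positive, $r$-local mechanisms $\pi,\pi'$ such that $(\mu,\Theta,\pi)$ and $(\mu,\Theta',\pi')$ give the same law of observations.*

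**Proof.** (a) Fix $i$. By the degree condition, it has a neighbor $j\notin P(i)\cup P'(i)$. Put $\theta=\Theta_{ij}\neq0$ and $\theta'=\Theta'_{ij}$, and fix all coordinates other than $x_i,x_j$. No mechanism reads both nodes, so
$$\phi\prod_{l\ne i}\pi_l=\alpha(x_i)\,\gamma(x_j)\,e^{-\theta x_ix_j},$$
and $\pi_i$ is a function of $x_i$ alone. The function $\alpha$ has a Gaussian envelope, so its Laplace transform $\widetilde\alpha(t)=\int\alpha(s)e^{-ts}ds$ is entire. The same statements hold for the second model.

The two models have the same $G_{\mathcal V}$ and $G_{\mathcal V\setminus i}$. For almost every choice of the fixed coordinates, we therefore have, almost everywhere,
$$\alpha\pi_i\,\gamma\,e^{-\theta x_ix_j}=\alpha'\pi_i'\,\gamma'\,e^{-\theta'x_ix_j},\qquad \gamma(x_j)\,\widetilde\alpha(\theta x_j)=\gamma'(x_j)\,\widetilde\alpha'(\theta'x_j). \tag{4}$$

Consider a choice for which the first expression is not almost everywhere zero. It is then positive exactly on a product $E_1\times E_2$ of sets of positive measure. On this product, $(\theta-\theta')x_ix_j$ is almost everywhere a function of $x_i$ plus a function of $x_j$. Taking double differences gives $\theta=\theta'$.

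It follows that $\gamma'/\gamma$ is almost everywhere constant on $E_2$. Rescale $\alpha'$ and $\gamma'$ to make this constant one. The second identity in (4) gives $\widetilde\alpha=\widetilde\alpha'$ on a set of positive measure, since $\theta\ne0$. Analyticity and uniqueness of the Laplace transform give $\alpha=\alpha'$. The first identity then gives $\pi_i=\pi_i'$ almost everywhere on $E_1$.

Thus, for every $i$, we have $\pi_i=\pi_i'$ almost everywhere on $\{G_{\mathcal V}>0\}$. The two Gaussian densities must also agree almost everywhere on this set. It has positive measure, so their parameters coincide.

(b) By translation, assume $\mu=0$. Let $i$ have degree at most $2r$, and split $N(i)$ into sets $B,B'$ of size at most $r$. Define
$$s=\Theta_{ii}^{-1/2}\sum_{j\in B\cup\{i\}}\Theta_{ij}x_j,\qquad s'=\Theta_{ii}^{-1/2}\sum_{j\in B'}\Theta_{ij}x_j .$$
Given the other entries, $x_i$ has density $(\Theta_{ii}/2\pi)^{1/2}e^{-(s+s')^2/2}$. For $\lambda>1$, replace this by
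$$\lambda(\Theta_{ii}/2\pi)^{1/2}e^{-(\lambda s+s'/\lambda)^2/2},$$
and keep the marginal law of the other entries. The result is a centered nonsingular Gaussian density $\phi'$, with $\Theta'_{ij}=\lambda^2\Theta_{ij}$ for $j\in B\cup\{i\}$.

Let all nodes except $i$ be always observed, and set
$$\pi_i=e^{-(\lambda^2-1)s^2/2},\qquad \pi_i'=\lambda^{-1}e^{-(1-\lambda^{-2})s'^2/2}.$$
Both mechanisms are $r$-local. Expanding the squares gives $\phi\pi_i=\phi'\pi_i'$. Hence $G_{\mathcal V}$ and $G_{\mathcal V\setminus i}$ agree, and so do the laws of the observations. ∎

**Remark 1.** In part (b), $\pi'$ is MAR, and the missing rate tends to zero as $\lambda\downarrow1$. A MAR model can therefore fit the data exactly and still give wrong weights. If $B'$ contains two nonadjacent nodes, it also creates a false edge. If $\Theta$ is a strictly diagonally dominant generalized Laplacian and $N(i)$ is a clique, then $\Theta'$ is such a Laplacian too for $\lambda$ near one. The degree condition thus cannot be lowered within that class.

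## 4. Graph learning from finitely many incomplete signals

The proof of Theorem 1 leaves three obstacles to estimation. Complete signals can be exponentially rare in $d$, Laplace inversion is unstable, and the partners are unknown. We now address these obstacles, given $T$ independent incomplete signals $(x^{(t)},m^{(t)})$.

### 4.1. Local identities

We place the origin at a known signal value near which the sensors work with reasonable probability.

**Assumption 3.** The numbers $r$, $\Delta$, $K\ge1$ and an integer $\beta\ge3$ are known. With $\mathcal I=(-1/K,1/K)$, the following hold.

(i) All degrees are at most $\Delta$, and $|\mu_i|,\Theta_{ii},\Sigma_{ii}\le K$ for all $i$.

(ii) Each $\pi_l$ is at least $1/K$ when all its arguments lie in $\mathcal I$. For every $S$ and every fixed $x_{S^c}$, it is $C^\beta$ in $x_S\in\mathcal I^S$, with derivatives up to order $\beta$ bounded by $K$.

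Part (ii) covers logistic and probit mechanisms with bounded coefficients. It also covers the hard thresholds of [1] when the origin lies strictly on the observed side. Put
$$k=2r+1,\qquad w=k(k+2\Delta),\qquad \delta=\Big(\frac{\log(dT)}{T}\Big)^{\frac{\beta-2}{2\beta+w}}. \tag{5}$$
Except in Section 4.4 and Appendix C, the positive constants $c,C$ depend only on $r,\Delta,K,\beta$.

For a node set $H$, write $N(H)=\bigcup_{l\in H}N(l)$, and define $P(H)$ likewise. A set $W$ *covers* $H$ if it contains $H\cup N(H)\cup P(H)$. The nodes of $W\setminus(H\cup P(H))$ are then *free* for $H$. Define
$$p_H(x)=\exp\!\Big(-\tfrac12x_H^\top\Theta_{HH}x_H+x_H^\top(b_H-\Theta_{HH^c}x_{H^c})\Big)\prod_{l\notin H,\ A_l\cap H\ne\emptyset}\pi_l(x), \tag{6}$$
and let $f_H=p_H/\int p_H\,dx_H$, which is a probability density in $x_H$. The next three lemmas hold under Assumptions 1–3.

**Lemma 1.** *If $W$ covers $H$, then on $\mathcal I^W$,*
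$$q_H:=\frac{G_W}{G_{W\setminus H}}=f_H\prod_{l\in H}\pi_l. \tag{7}$$

**Lemma 2.** *Let $W$ cover $H$, and let $J$ be a set of free nodes. Let $\nu$ and $\Xi$ be the mean and covariance of $f_H$ at $x_{W\setminus H}=0$, and put $Q=-\nabla^2\log q_H(0)$. Then*
$$Q_{JH}=\Theta_{JH},\qquad Q_{JJ}=\Theta_{JH}\,\Xi\,\Theta_{HJ},\qquad \nabla_J\log q_H(0)=\Theta_{JH}\,\nu. \tag{8}$$
*If also $\{i\}\cup P(i)\subseteq H$, then*
$$\Theta_{iH}=e_i^\top\Xi^{-1},\qquad b_i=\Theta_{iH}\,\nu,\qquad \Theta_{ij}=Q_{ij}\quad(j\in W\setminus H). \tag{9}$$

When $\Theta_{JH}$ has full column rank, (8)–(9) express a row of $\Theta$ through two derivatives of an observable ratio. The unknown mechanisms have dropped out.

To estimate the ratio, fix a smooth kernel $\mathcal K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\beta$. With bandwidth $\eta=(\log(dT)/T)^{1/(2\beta+w)}$, set
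$$\widehat G_S(x_S)=\frac1T\sum_{t=1}^T\prod_{l\in S}\frac{m_l^{(t)}}{\eta}\,\mathcal K\Big(\frac{x_l-x_l^{(t)}}{\eta}\Big),\qquad \widehat q_H=\frac{\widehat G_W}{\widehat G_{W\setminus H}}. \tag{10}$$

**Lemma 3.** *(a) For $|S|\le w$, we have $c\le G_S\le C$ on $\mathcal I^S$, and its derivatives up to order $\beta$ are bounded by $C$. If $|H|\le k$, $W$ covers $H$ and $x_{W\setminus H}\in\mathcal I^{W\setminus H}$, then $f_H\le Ce^{-c\|x_H\|_2^2}$, and $f_H$ is $C$-Lipschitz on $\mathcal I^H$. Also $cI\preceq\Xi\preceq CI$.*

*(b) If $\delta\le c$, then with probability at least $1-1/(dT)$,*
$$|\partial^\alpha\widehat G_S(x_S)-\partial^\alpha G_S(x_S)|\le C\delta \tag{11}$$
*for all $|S|\le w$, all multi-indices $|\alpha|\le2$ and all $\|x_S\|_{\max}\le1/(2K)$.*

Lemmas 1–3 are proved in Appendix A.

### 4.2. Proposed algorithm

A *configuration* for node $i$ consists of sets $H$, $(F_l)_{l\in H}$ and $W$ with
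$$i\in H\subseteq W,\quad F_l\subseteq W,\quad |H|\le k,\quad |F_l|\le2r,\quad |W|\le w.$$
It is *valid* if $P(i)\subseteq H$, and if $P(l)\subseteq F_l$ and $N(l)\subseteq W$ for every $l\in H$.

We give two local procedures that estimate $b_i$ and row $i$ of $\Theta$ from a configuration. Both return zero for $\Theta_{ij}$ when $j\notin W$, and both return zeros if an operation is undefined. A search step then removes the need to know a valid configuration.

#### 4.2.1. Inversion step

This procedure estimates the mechanisms at finitely many points and divides them out. Put
$$\Omega=\lfloor(\log(1/\delta))^{1/9}\rfloor,\qquad n=\Omega^3,\qquad \tau=\delta^{1/(n+1)},\qquad \rho=1/(8K).$$
Let $\mathcal J$ be the probability density proportional to $s^{-4}\sin^4(s/4)$. Its characteristic function $\mathcal J^*$ vanishes outside $[-1,1]$.

For each $l\in H$, choose $j\in W\setminus(F_l\cup\{l\})$ to maximize the absolute value of $\widehat\theta=-\partial_l\partial_j\log\widehat G_W(0)$. At a point with $\|x\|_{\max}\le2\rho$, compute
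$$\widehat M_a=(-\widehat\theta\tau)^{-a}\sum_{s=0}^a(-1)^{a-s}\binom as\frac{\widehat q_{\{l\}}(x)}{\widehat q_{\{l\}}(x+s\tau e_j)},\qquad 0\le a<n, \tag{12}$$
$$\widehat f=\frac1{2\pi}\int_{-\Omega}^{\Omega}\mathcal J^*(\omega/\Omega)\sum_{a<n}\frac{(\mathrm i\omega)^a}{a!}\widehat M_a\,d\omega,\qquad \widehat\pi_l(x)=\frac{\widehat q_{\{l\}}(x)}{\widehat f}. \tag{13}$$
Set $\widehat\ell=\log\widehat G_W-\sum_{l\in H}\log\widehat\pi_l$. The estimates of $b_i$ and of $\Theta_{ij}$, for each $j\in W$, are
$$\frac{\widehat\ell(\rho e_i)-\widehat\ell(-\rho e_i)}{2\rho},\qquad -\frac{\widehat\ell(\rho e_i+\rho e_j)-\widehat\ell(\rho e_i)-\widehat\ell(\rho e_j)+\widehat\ell(0)}{\rho^2}. \tag{14}$$

#### 4.2.2. Curvature step

This procedure uses Lemma 2 directly. Let $J=W\setminus(H\cup\bigcup_lF_l)$ and $\widehat Q=-\nabla^2\log\widehat q_H(0)$. Compute
$$\widehat\Xi=\widehat Q_{JH}^{\dagger}\,\widehat Q_{JJ}\,(\widehat Q_{JH}^{\dagger})^\top,\qquad \widehat\nu=\widehat Q_{JH}^{\dagger}\,\nabla_J\log\widehat q_H(0), \tag{15}$$
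and substitute $\widehat\Xi,\widehat\nu,\widehat Q$ in (9).

#### 4.2.3. Search step

Enlarging a guess of a partner set or a neighborhood does not harm its validity. We use this through a finite game between a minimizer and a maximizer. In each round, the minimizer moves first.

1. Each player names at most $r$ nodes. These nodes and $i$ form $H$.
2. For every $l\in H$, each player names one set of at most $r$ nodes and one set of at most $\Delta$ nodes. The union of the two sets of the first kind is $F_l$. All named nodes, together with $i$, form $W$.

The result is a configuration, because $|W|\le k+k(2r+2\Delta)=w$.

> **Algorithm 1. Graph learning under an unknown local mechanism**
>
> **Input:** The incomplete signals, the numbers $r,\Delta,K,\beta$, and a choice of local procedure.
>
> 1. For every node $i$ and every play of its game, run the local procedure using (10).
> 2. For every $j$, let $\widehat\Theta_{ij}$ be the value of the game whose payoff is the local estimate of $\Theta_{ij}$.
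> 3. Define $\widehat b_i$ in the same way.
>
> **Output:** $\widehat\Theta$ and $\widehat b$.

Each game has at most $(d+1)^w$ plays. For fixed $r,\Delta,K,\beta$, the number of arithmetic operations is therefore polynomial in $d$ and $T$.

### 4.3. Error analysis

The curvature step needs a quantitative uncertainty principle.

**Assumption 4.** If $u$ has at most $k$ nonzero entries, $F\supseteq\operatorname{supp}u$ and $|F|\le k^2$, then $\|(\Theta u)_{F^c}\|_2\ge\|u\|_2/K$.

For a given $\Theta$, this holds with some $K$ whenever $\sigma(\Theta)>k^2$. It also holds in two broad cases.

- *The graph has no cycles of length three or four, minimum degree at least $k^2$, and edge weights at least $1/K$ in absolute value.* Let $U=\operatorname{supp}u$ and $l\in U$. Each other node of $U$ equals or is adjacent to at most one neighbor of $l$. The set $F\setminus U$ excludes at most $k^2-|U|$ further neighbors. So $l$ has a neighbor $j\notin F$ adjacent to no other node of $U$, and $|(\Theta u)_j|\ge|u_l|/K$. Summing squares proves the claim.
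- *The graph has minimum degree at least $k^2+k-1$, and the weights avoid a set of measure zero.* Every node of $U$ has at least $k$ neighbors outside $F$, so $U$ can be matched into $F^c$. The corresponding minor of $\Theta$ is a nonzero polynomial in the weights. In this case $K$ depends on the weights.

Call $j$ a *strong neighbor* of $l$ if $j\neq l$ and $|\Theta_{lj}|\ge1/K$.

**Lemma 4.** *Let Assumptions 1–3 hold, and let the configuration be valid. Suppose that (11) holds for all $S\subseteq W$ with some $\delta\le c$, which is also used to set $\Omega$ and $\tau$.*

*(a) If each $l\in H$ has at least $2r+1$ strong neighbors, every output of the inversion step has error at most $C(\log(1/\delta))^{-1/9}$.*

*(b) If $\|\Theta_{JH}u\|_2\ge\|u\|_2/K$ for all $u$, every output of the curvature step has error at most $C\delta$.*

The proof is in Appendix B. Write $\mathrm{err}=\|\widehat\Theta-\Theta\|_{\max}+\|\widehat b-b\|_{\max}$.

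**Theorem 2.** *Let Assumptions 1–3 hold, let every node have at least $2r+1$ strong neighbors, and let $\delta\le c$. With probability at least $1-1/(dT)$, Algorithm 1 with the inversion step satisfies*
$$\mathrm{err}\le C\big(\log(1/\delta)\big)^{-1/9}.$$
*Thus $T\ge\exp(C\varepsilon^{-9})\log d$ signals give accuracy $\varepsilon\in(0,1)$. If every edge has $|\Theta_{ij}|\ge1/K$, thresholding at $1/(2K)$ recovers the graph exactly from $T\ge C\log d$ signals.*

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\delta\le c$. With probability at least $1-1/(dT)$, Algorithm 1 with the curvature step satisfies*
$$\mathrm{err}\le C\Big(\frac{\log(dT)}{T}\Big)^{\frac{\beta-2}{2\beta+w}}.$$

**Proof of Theorems 2 and 3.** Work on the event (11). In the setting of Theorem 2, Lemma 4(a) applies to every valid configuration.

For Theorem 3, the set $F=H\cup\bigcup_lF_l$ has at most $k+2rk=k^2$ elements. In a valid configuration, $\Theta_{W^cH}=0$. Assumption 4 therefore gives the hypothesis of Lemma 4(b).

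Either player can force a valid configuration, whatever the other does. It suffices to name $P(i)$ in the first round, and $P(l)$ and $N(l)$ for each $l\in H$ in the second. Let $\varepsilon_0$ be the relevant bound in Lemma 4. The minimizer can then guarantee a payoff of at most $\Theta_{ij}+\varepsilon_0$, and the maximizer can guarantee at least $\Theta_{ij}-\varepsilon_0$. The value of the game lies between these numbers. The same argument applies to $b_i$. The sample sizes follow from (5). ∎

The examples in Theorem 1(b) satisfy Assumption 3 for suitable constants. Hence $2r+1$ cannot be lowered in Theorem 2 either.

**Corollary 1.** *Let $x\sim\mathcal N(\mu,L^\dagger)$ for a connected graph, as in [1], and read $\Theta=L$, $\Sigma=L^\dagger$ and $b=L\mu$ in the remaining hypotheses. Replace $\delta$ by $\delta+1/d$ in the condition $\delta\le c$ and in the definitions of $\Omega$ and $\tau$. Then the error bounds of Theorems 2 and 3 become $C(\log(1/(\delta+1/d)))^{-1/9}$ and $C(\delta+1/d)$, respectively.*

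**Proof.** Since $\|L\|_2\le2K$, we have $\Sigma_{SS}\succeq I/(4K)$ whenever $|S|\le d/2$. The proof of (11) therefore still applies.

Fix a valid configuration, and let $S=\bigcup_{l\in W}A_l$. For $l\in H$, all neighbors of $l$ lie in $S$. The identity $L\Sigma=I-\mathbf 1\mathbf 1^\top/d$ gives
$$L_{lS}=(e_l-\mathbf 1/d)^\top\Sigma_{SS}^{-1}.$$
Form $\Theta^\circ$ from $\Sigma_{SS}^{-1}$ by replacing the rows and columns in $H$ with those of $L_{SS}$. Then $\|\Theta^\circ-\Sigma_{SS}^{-1}\|_2\le C/d$.

Consider $\mathcal N(\mu_S,(\Theta^\circ)^{-1})$ on $S$, with the given mechanisms on $W$ and no losses elsewhere. It satisfies Assumptions 1–3, with larger constants in part (i), and the configuration remains valid. Differentiating (3) shows that its densities on subsets of $W$, and their first two derivatives, differ from the true ones by at most $C/d$ on the cubes in (11).

Lemma 4 thus applies to this model with accuracy $\delta+1/d$. Its rows in $H$ are those of $L$, and $(\Theta^\circ\mu_S)_i=b_i$. The game argument completes the proof. ∎

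### 4.4. Lower bound analysis

We now show that a logarithmic rate is unavoidable when the spread is small. The construction uses mechanisms that oscillate rapidly. The oscillations cancel on complete signals, and average out as soon as one of the nodes involved is hidden.

Let $\langle\cdot\rangle$ denote the average over a period. The following lemma is proved in Appendix C.

**Lemma 5.** *Fix a nonempty finite set $U$ and an integer $\beta\ge2$. There is an integer $N_1$ such that, for all small $a>0$, there are functions $Z_l(\kappa,\psi)$, $l\in U$, with the following properties. They are holomorphic for $|\kappa-1|<a^{N_1}$, smooth and $2\pi$-periodic in real $\psi$, and positive for real $\kappa$. The functions $Z_l-1$ and their $\psi$-derivatives up to order $\beta$ are uniformly $O(a)$. With $Z_S=\prod_{l\in S}Z_l$,*
$$Z_U(\kappa,\psi)=\kappa,\qquad \langle Z_S(\kappa,\cdot)\rangle=\kappa\,\langle Z_S(1,\cdot)\rangle\quad(\emptyset\ne S\subseteq U). \tag{16}$$

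**Theorem 4.** *Let $\Theta$ be positive definite with $\sigma(\Theta)\le r+1$. Let $u$ attain (1), scaled so that $u^\top\Theta u=1$, and put $\Theta_\varepsilon=\Theta+\varepsilon\Theta uu^\top\Theta$. Fix $\beta\ge3$ and $p\in(0,1)$. There are $c,C,N>0$, depending on $\Theta,u,\beta,p$, for which the following holds.*

*For every small $\varepsilon>0$, there are $r$-local mechanisms $\pi,\pi'$ such that the observation laws of $(0,\Theta,\pi)$ and $(0,\Theta_\varepsilon,\pi')$ are within total variation distance $C\exp(-c\varepsilon^{-1/N})$. Each observation probability either equals one or tends to $p$ in $C^\beta$ as $\varepsilon\to0$.*

*Consequently, for every large $T$ there is such a pair on which every estimator of the precision matrix has entrywise error at least $c(\log T)^{-N}$, with probability at least $1/3$ under one of the two models.*

**Proof.** *Construction.* Let $U=\operatorname{supp}u$ and $\xi=u^\top\Theta x$. Under $\phi$, the variable $\xi$ is standard normal and $\operatorname{Cov}(x,\xi)=u$. It is therefore independent of $x_{U^c}$. The Gaussian density with precision $\Theta_\varepsilon$ is
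$$\phi_\varepsilon=\phi/\kappa(\xi),\qquad \kappa(s)=(1+\varepsilon)^{-1/2}e^{\varepsilon s^2/2}.$$
In particular, $x_{U^c}$ has the same law under both densities.

Put $N=N_1(\beta+1)+3$, $\omega=\varepsilon^{-1/N}$ and $a=\omega^{-\beta-1}$. For complex $|s|\le4\omega$, we have $|\kappa(s)-1|\le C\varepsilon\omega^2<a^{N_1}$. Fix a smooth function $\chi_0$ with bounded derivatives, equal to the identity on $[-2,2]$ and with $|\chi_0|\le3$. Let $\chi(s)=\omega\chi_0(s/\omega)$.

Nodes outside $U$ are always observed. For $l\in U$, set
$$\pi_l=p\,Z_l(1,\psi),\qquad \pi'_l=p\,Z_l\big(\kappa(\chi(\xi)),\psi\big),\qquad \psi=\omega\sum_{j\in U}x_j .$$
These functions read only $U\cup\operatorname{supp}\Theta u$, so both mechanisms are $r$-local. Lemma 5 and Cauchy's estimates show that they differ from $p$ by $O(a\omega^\beta)=O(1/\omega)$ in $C^\beta$. They are thus valid probabilities for small $\varepsilon$.

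*Reduction to an oscillatory integral.* By inclusion–exclusion, it suffices to bound $\|G'_{S\cup U^c}-G_{S\cup U^c}\|_{L^1}$ for each $S\subseteq U$. This is zero for $S=\emptyset$. Otherwise, define
$$D_S(s,\psi)=Z_S(\kappa(s),\psi)/\kappa(s)-Z_S(1,\psi).$$
Then
$$\phi_\varepsilon\prod_{l\in S}\pi_l'-\phi\prod_{l\in S}\pi_l=p^{|S|}\phi\,D_S(\chi(\xi),\psi)+\text{remainder}.$$
The remainder vanishes for $|\xi|\le2\omega$ and is bounded by $C(\phi+\phi_\varepsilon)$. Its $L^1$ norm is at most $Ce^{-2\omega^2}$.

By (16), $D_U=0$. For a nonempty proper subset $S$, (16) shows that $D_S$ has mean zero in $\psi$. Hence
$$D_S(s,\psi)=\sum_{j\ne0}D_{S,j}(s)e^{\mathrm ij\psi},$$
where the coefficients are holomorphic and satisfy $|D_{S,j}(s)|\le C/j^2$ on $|s|\le4\omega$.

*Integration over a hidden entry.* Choose $l\in U\setminus S$, and condition on all entries other than $x_l$. For a standard normal $z$,
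$$\xi=\bar\xi+\zeta z,\qquad \psi=\bar\psi+\omega\Theta_{ll}^{-1/2}z .$$
Here $|\zeta|\le1$, and $\bar\xi$ is a centered Gaussian variable of variance at most one. The events $|\bar\xi|>\omega$ and $|z|>\omega$ contribute at most $Ce^{-\omega^2/2}$ in $L^1$. Outside them, $\chi(\xi)=\xi$, and it remains to bound
$$\int_{-\omega}^{\omega}D_{S,j}(\bar\xi+\zeta z)\,\exp\!\big(\mathrm ij\omega\Theta_{ll}^{-1/2}z-z^2/2\big)\,dz .$$
Shift the contour to $\operatorname{Im}z=\operatorname{sign}j$. The argument of $D_{S,j}$ stays within $|s|\le4\omega$. The horizontal side contributes at most $Cj^{-2}e^{-c\omega}$, and the vertical sides at most $Cj^{-2}e^{-\omega^2/2}$. Summing over $j$ and integrating the other entries gives the total variation bound $Ce^{-c\omega}$.

*Conclusion.* For $T$ signals, the distance is at most $CTe^{-c\omega}$. This is at most $1/3$ when $\omega$ is a large multiple of $\log T$. The two precision matrices then differ by a constant times $(\log T)^{-N}$. The two error probabilities of any test sum to at least $2/3$, which proves the last claim. ∎

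For example, take $r\ge1$ and $\Theta=L+I$ for the complete graph on $d\ge2r+2$ nodes. With $u$ proportional to $e_1-e_2$, the matrix $\Theta_\varepsilon$ changes only the weight of one edge. Both models satisfy the hypotheses of Theorem 2 for suitable $K$ and $\Delta$. On that class, with $d$ fixed, the minimax error therefore lies between two negative powers of $\log T$.

### 4.5. Some discussions

(1) Degree and spread play different roles. Degree decides whether the graph is identifiable, while spread controls whether it can be learned at a polynomial rate. For $r=1$, degree three gives identifiability. Degree nine gives a polynomial rate when there are no cycles of length three or four. On unweighted complete graphs, no degree is large enough for a polynomial rate.

(2) Logistic and probit mechanisms with bounded coefficients satisfy Assumption 3(ii) for every $\beta$, with $K$ depending on $\beta$. For them, Theorem 3 gives every exponent below $1/2$, although the algorithm does not use their form.

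(3) The constants and the exponent of the running time grow rapidly with $r$ and $\Delta$. Algorithm 1 establishes what can be learned, and we make no claim about its practical performance.

## 5. Conclusion

For nonsingular Gaussian graph signals with conditionally independent losses and a positive probability of a complete signal, knowing that the mechanism is $r$-local suffices for identifiability exactly when the minimum degree exceeds $2r$. Under bounded parameters, non-negligible edges and local smoothness, logarithmically many signals recover the graph at the same threshold. An uncertainty principle gives polynomial accuracy rates, and its failure on $r+1$ nodes forces logarithmic ones. The exact boundary between spreads $r+1$ and $(2r+1)^2$ remains open, as do the optimal exponents and the design of faster algorithms.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** By (2), every $A_l$ that meets $H$ lies in $W$. Every Gaussian term involving $x_H$ also depends only on $x_W$. These factors can be taken outside the integral over $x_{W^c}$ in (3).

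The remaining factors do not involve $x_H$, and they are the same for $S=W$ and $S=W\setminus H$. Call their integral $R(x_{W\setminus H})$. Then
$$G_W=R\,p_H\prod_{l\in H}\pi_l,\qquad G_{W\setminus H}=R\int p_H\,dx_H .$$
Both are positive on $\mathcal I^W$ by Assumption 3(ii). Division gives (7). ∎

**Proof of Lemma 2.** No mechanism in (6) or (7) reads a free node. Hence
$$\log q_H=-x_J^\top\Theta_{JH}x_H-\log\int p_H\,dx_H+(\text{terms without }x_J).$$
Inside the integral, $x_J$ occurs only through $\exp(-x_J^\top\Theta_{JH}x_H)$. At the origin, the logarithm of the integral therefore has gradient $-\Theta_{JH}\nu$ and Hessian $\Theta_{JH}\Xi\Theta_{HJ}$ with respect to $x_J$. This proves (8).

Now let $\{i\}\cup P(i)\subseteq H$. By (2), every mechanism that reads $i$ has its index in $H$, so it is absent from $p_H$. Under $f_H$ at $x_{W\setminus H}=0$, the variable $\Theta_{iH}x_H-b_i$ is thus $\mathcal N(0,\Theta_{ii})$ and independent of $x_{H\setminus i}$. Its covariance with $x_i$ is one. It follows that $\Theta_{iH}\nu=b_i$ and $\Theta_{iH}\Xi=e_i^\top$.

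For $j\in W\setminus H$, no mechanism reads both $i$ and $j$, and the normalizing integral does not depend on $x_i$. Hence $Q_{ij}=\Theta_{ij}$. ∎

**Proof of Lemma 3.** (a) For any node set $B$, the matrices $\Sigma_{BB}$ and $\Theta_{BB}$ have norm at most $K|B|$. Also $\Sigma_{BB}\succeq(\Theta_{BB})^{-1}$. So both have eigenvalues in $[c,C]$ when $|B|$ is bounded.

Take $B=\bigcup_{l\in S}A_l$, which has at most $w(r+1)$ elements. In (3), we may replace $\phi$ by its marginal on $B$ and integrate over $x_{B\setminus S}$. Differentiation under the integral gives the upper bounds. Restricting the integral to $\mathcal I^{B\setminus S}$ gives the lower bound.

In (6), the linear coefficients are bounded, because $|\Theta_{ij}|\le K$ and $|b_i|\le(\Delta+1)K^2$. There are at most $kr$ mechanism factors. Thus $p_H\le Ce^{-c\|x_H\|_2^2}$, and on $\mathcal I^H$ it is $C$-Lipschitz and at least $c$. Its integral lies in $[c,C]$, which gives the claims about $f_H$.

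The Gaussian envelope bounds $\Xi$ from above. It also bounds the density of every projection on a unit vector, which bounds $\Xi$ from below.

(b) We have $\mathbb E\,\partial^\alpha\widehat G_S=\mathcal K_\eta*\partial^\alpha G_S$, where $\mathcal K_\eta$ is the scaled product kernel. Taylor's theorem bounds the bias by $C\eta^{\beta-2}=C\delta$.

Each summand of $\partial^\alpha\widehat G_S$ is bounded by $C\eta^{-w-2}$ and has second moment at most $C\eta^{-w-4}$. By Bernstein's inequality, the deviation at a fixed point is at most
$$C\sqrt{\frac{\log(dT)}{T\eta^{w+4}}}+C\frac{\log(dT)}{T\eta^{w+2}}\le C\delta,$$
except with probability at most $(dT)^{-C'}$. Here $C'$ can be made arbitrarily large by increasing $C$.

Take a union bound over the sets, the multi-indices and a grid of mesh $T^{-2}$. Third derivatives of $\widehat G_S-G_S$ are at most $C\eta^{-w-3}\le CT$, so the bound extends from the grid to the cube. ∎

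## Appendix B. Proof of Lemma 4

(a) Fix $l\in H$. By validity, $W$ covers $\{l\}$, and every candidate $j$ is free for $\{l\}$. Lemmas 2–3 give $|\widehat\theta-\Theta_{lj}|\le C\delta$ for each candidate. At least one strong neighbor lies outside $F_l$. The selected $\theta=\Theta_{lj}$ therefore satisfies $1/(2K)\le|\theta|\le K$.

Fix $x$ with $\|x\|_{\max}\le2\rho$. Draw a value from $f_{\{l\}}$ at $x_{W\setminus l}$ and subtract $x_l$. Call the result $X$ and its density $f$. By (6)–(7),
$$\pi_l(x)=\frac{q_{\{l\}}(x)}{f(0)},\qquad \frac{q_{\{l\}}(x)}{q_{\{l\}}(x+te_j)}=\mathbb E\,e^{-\theta tX}. \tag{B.1}$$
By Lemma 3, $f(s)\le Ce^{-cs^2}$ and $|f(s)-f(0)|\le C|s|$ for all $s$. Also $f(0)\ge q_{\{l\}}(x)\ge c$.

Since $\log(1/\delta)\ge n^3$, we have $\tau\le e^{-n^2/2}$. For small $\delta$, all points used in (12) lie in the cube of (11), and $n|\theta|\tau\le1$.

With exact inputs, (12) equals $\mathbb E[X^a((e^y-1)/y)^a]$, where $y=-\theta\tau X$. The ratio $(e^y-1)/y$ lies between $e^{-|y|}$ and $e^{|y|}$. The difference from $\mathbb EX^a$ is therefore at most
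$$Cn\tau\,\mathbb E\big[|X|^{a+1}e^{|X|}\big]\le\tau(Cn)^n .$$
The errors in the ratios in (12) contribute at most $C^n\delta\tau^{-n}=C^n\tau$. Replacing $\theta$ by $\widehat\theta$ contributes at most $\delta(Cn)^n$. Thus
$$|\widehat M_a-\mathbb EX^a|\le\tau(Cn)^n .$$

Since $\mathbb E|X|^n\le(C\sqrt n)^n$, Taylor's theorem gives, for $|\omega|\le\Omega$,
$$\Big|\sum_{a<n}\frac{(\mathrm i\omega)^a}{a!}\widehat M_a-\mathbb Ee^{\mathrm i\omega X}\Big|\le\Big(\frac{C\Omega}{\sqrt n}\Big)^n+e^{\Omega}\tau(Cn)^n\le\Omega^{-2}.$$
The last step uses $n=\Omega^3$ and holds when $\delta$ is small.

By Fourier inversion, $\widehat f$ is within $C/\Omega$ of $\int\mathcal J(s)f(s/\Omega)\,ds$. That integral is within $C/\Omega$ of $f(0)$, because $\mathcal J$ has a finite first absolute moment. By (B.1),
$$|\log\widehat\pi_l(x)-\log\pi_l(x)|\le C/\Omega .$$

Every mechanism that reads $i$ has its index in $H$. Lemma 1, applied to $\{i\}$, therefore gives
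$$\log G_W-\sum_{l\in H}\log\pi_l=-\tfrac12\Theta_{ii}x_i^2+x_i\Big(b_i-\sum_{j\ne i}\Theta_{ij}x_j\Big)+(\text{terms without }x_i).$$
The differences in (14) are exact for this function, including when $j=i$. The function $\widehat\ell$ is within $C/\Omega$ of it at the points used, and $\Theta_{ij}=0$ outside $W$. This proves (a).

(b) By validity, $W$ covers $H$, the set $J$ is free for $H$, and $\{i\}\cup P(i)\subseteq H$. With exact inputs, (15) and (9) return the true parameters by Lemma 2.

Lemma 3 and (11) show that $\widehat Q$ and $\nabla\log\widehat q_H(0)$ are within $C\delta$ of their bounded targets. The smallest singular values of $Q_{JH}$ and $\Xi$ are at least $c$. The pseudo-inverse and the inverse are $C$-Lipschitz near these matrices, so every output has error at most $C\delta$. ∎

## Appendix C. Proof of Lemma 5

Let $h=|U|$. If $h=1$, take $Z_l=\kappa$. Otherwise, let $E=\{v\in\mathbb R^U:\sum_lv_l=0\}$, and let $\mathcal S$ be the family of nonempty proper subsets of $U$. Let $v_S$ be the orthogonal projection of the indicator vector of $S$ on $E$.

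The vectors $v_S$, $S\in\mathcal S$, are distinct and nonzero. The constant function and the exponentials $v\mapsto e^{v_S^\top v}$ are therefore linearly independent on $E$, and hence on some finite subset of $E$. Choose a smooth $2\pi$-periodic curve $g$ in $E$ that passes through this subset.

For $t\in\mathbb C^{\mathcal S}$, define
$$g_{a,t}=ag+\sum_{S\in\mathcal S}t_S\,e^{av_S^\top g}\,v_S,\qquad \Phi_S(t)=\big\langle e^{v_S^\top g_{a,t}}\big\rangle .$$
The Jacobian of $\Phi$ at zero is the Gram matrix $\Gamma(a)$ of the vector-valued functions $e^{av_S^\top g}v_S$.

This matrix is nonsingular at $a=1$. Indeed, suppose that $\sum_Sc_Se^{v_S^\top g}v_S=0$ along the curve. Taking the inner product with $g'$ shows that $\sum_Sc_Se^{v_S^\top g}$ is constant, so every $c_S$ is zero.

Thus $\det\Gamma(a)$ is entire and not identically zero. For some integer $N_0\ge1$ and all small $a>0$, it follows that $\|\Gamma(a)^{-1}\|_2\le a^{-N_0}$.

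Put $N_1=2N_0+2$ and $y_S(\kappa)=\kappa^{1-|S|/h}\Phi_S(0)$. For $|\kappa-1|<a^{N_1}$, consider the map
$$t\longmapsto t-\Gamma(a)^{-1}\big(\Phi(t)-y(\kappa)\big)$$
on the ball $\|t\|_2\le a^{N_0+1}$. The second derivatives of $\Phi$ are bounded there, uniformly in $a$, so the map has Lipschitz constant $O(a)$. It moves the origin by $O(a^{N_0+2})$. For small $a$, it is therefore a contraction of the ball.

Its fixed point $t(\kappa)$ solves $\Phi(t)=y(\kappa)$. As a uniform limit of iterates from zero, it is holomorphic in $\kappa$ and real for real $\kappa$. Define
$$Z_l(\kappa,\psi)=\kappa^{1/h}\exp\big([g_{a,t(\kappa)}(\psi)]_l\big).$$
The coordinates of $g_{a,t}$ sum to zero, so $Z_U=\kappa$. For $S\in\mathcal S$,
$$\langle Z_S(\kappa,\cdot)\rangle=\kappa^{|S|/h}y_S(\kappa)=\kappa\,\Phi_S(0),$$
which gives (16). The derivative bounds follow from $\|t(\kappa)\|_2\le a$, $|\kappa-1|\le a$ and the smoothness of $g$. ∎
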